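# Reading a Basket from Its Total Is NP-Hard under Randomized Reductions, Even for Almost Perfect Sum-Distinct Menus

Claude

*Autonomous unpublished manuscript*

Fleder and Shah recover prices $p$ and baskets $A$ from transaction totals $y=Ap+\eta$ when every product is bought alone at least once and different baskets have well separated totals. Their running time bound is polynomial in the ratio of the largest total to the noise level. With $N$ products, their hypotheses force this ratio to be at least $2^N$. We ask whether faster worst-case recovery is possible, at least when the prices are nearly as small as they can be.

Positive integer prices with distinct subset sums add up to at least $2^N-1$, and equality forces the easy menu $1,2,4,\dots$. We prove that, for every fixed $\gamma\in(0,1)$, recovery is NP-hard under randomized reductions when the prices add up to at most $(1+2^{-N^{1-\gamma}})2^N$. This holds with no noise, known prices and only $N+1$ transactions. Under the randomized Satisfiability Hypothesis, time $2^{O(N^{1-\gamma})}$ does not suffice when the prices add up to at most $(1+1/N)2^N$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, recovery also remains hard when the largest price is within any fixed factor $1+\varepsilon$ of the optimum in Erdős's distinct subset sums problem. These lower bounds extend to any fixed limit on repeated purchases. In the other direction, noiseless recovery takes polynomial time when the sum exceeds $2^N-1$ by at most $2^{N/2}/(5N)$.

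**Keywords:** Blind Compressed Sensing; Distinct Subset Sums; Cube Packings; Unambiguous Computation

## 1 INTRODUCTION

A card statement shows the amount of a purchase and omits the items. Fleder and Shah [8] showed that many such amounts can reveal both the price list and the contents of each purchase. Their main assumption is that no two baskets cost nearly the same. Under it, every bill has a single explanation.

It is natural to hope that a single explanation is easy to find. The hope is strongest when the prices are small, since $2^N$ different totals must then fit into an interval of length barely more than $2^N$. A perfect fit is possible only for the powers of two. Likewise, Hajós's theorem [10] says that a lattice of cubes that fills space has a triangular basis, which allows decoding one coordinate at a time.

In this work we show that an almost perfect fit can encode an arbitrary unambiguous computation.

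| Sum of the prices is at most | Worst-case noiseless recovery | Assumption | Source |
|---|---|---|---|
| $2^N-1+2^{N/2}/(5N)$ | polynomial time | none | Proposition 7 |
| $(1+2^{-N/(\log N)^{1+\gamma}})2^N$ | not in polynomial time | rSH | Theorem 5 |
| $(1+2^{-N^{1-\gamma}})2^N$ | not in polynomial time | $\mathrm{NP}\ne\mathrm{RP}$ | Theorem 5 |
| $(1+1/N)2^N$ | not in time $2^{O(N^{1-\gamma})}$ | rSH | Theorem 5 |
| no restriction | randomized time $O^*(2^{0.3399N})$ | none | [1] |

Table 1. Integer prices with distinct subset sums. Here $\gamma\in(0,1)$ is any constant, and rSH is defined below.

### 1.1 Problem Statement

Fix $k\ge1$, the number of times a product may appear in one transaction, and put $\beta=k+1$. A *menu* is a vector $p\in\mathbb Z_{>0}^N$. A *basket* is a vector $a\in\{0,\dots,k\}^N$, and its *total* is $a\cdot p$. The menu is *$k$-distinct* if all $\beta^N$ totals are different. In that case $k\sum_i p_i\ge\beta^N-1$. We call a menu *$\varepsilon$-tight* if

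$$k\sum_i p_i\le(1+\varepsilon)\beta^N .$$

In the *recovery problem* we observe $y=Ap$, where $p$ is $k$-distinct and the $M$ rows of $A$ are baskets. We must output $A$, up to the order of its columns. We assume the signature condition of [8].

**Condition 1.** *Every standard unit vector is a row of $A$.*

For $k=1$ and $N\ge4$, these instances satisfy the hypotheses of Theorems 2 and 3 of [8], with $\eta=0$ and $\delta=1/(5(N+1))$. The stronger of those hypotheses asks that subset sums differ by more than $4\delta(N+1)$, and ours differ by at least $1$. In general, that hypothesis and Condition 1 force $\max_jy_j/\delta\ge2^N$. The running time bound in [8] grows with this ratio, so our results do not contradict it.

Randomized algorithms must succeed with probability at least $2/3$ on every instance. Logarithms are to base 2. We use the randomized *Satisfiability Hypothesis* (rSH) [16, 23] in the following form: for no $\gamma>0$ can a randomized algorithm decide 3SAT on $n$ clauses in time $2^{O(n^{1-\gamma})}$. The recent refutations of the Exponential Time Hypothesis leave this hypothesis open [16].

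### 1.2 Contributions

**A construction of almost perfect hard menus.** We turn a formula with $n$ clauses, deterministically, into an $\varepsilon$-tight menu with $n^{1+o(1)}\log(2/\varepsilon)$ products. The menu is $k$-distinct exactly when the formula is unambiguous (Theorem 4). This gives the lower bounds in Table 1. The bound under rSH for $(1/N)$-tight menus matches exhaustive search up to a factor $N^{o(1)}$ in the exponent.

**Hardness at the Erdős bound.** Let $f_k(N)$ be the smallest possible largest price of a $k$-distinct menu. Multiplying a menu by $\beta$ and adding the price $1$ shows that $f_k(N)/\beta^N$ is nonincreasing. Let $c_k$ be its limit. For $c<c_k$ there are no $k$-distinct menus with all prices at most $c\beta^N$. For every $c>c_k$, we show that recovery on such menus is NP-hard under randomized reductions (Theorem 6).

**Fixed menus, and checking the hypothesis.** An explicit sequence of tight $k$-distinct menus that cannot be decoded in deterministic polynomial time exists if and only if $\mathrm P\ne\mathrm{UP}$ (Theorem 10). Testing whether a tight menu is $k$-distinct is coNP-complete (Theorem 11).

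### 1.3 Related Work

The closest hardness results concern lattices. Hecht and Safra [11] reduce unambiguous 3SAT to the unique shortest vector problem in subexponential or quasipolynomial time. Kudria and Luo [15] prove randomized NP-hardness of bounded distance decoding far below half the minimum distance, including in the $\ell_\infty$ norm. Writing an $\ell_\infty$ error vector in binary leads to a knapsack with distinct subset sums. We therefore do not claim NP-hardness under the bare promise of distinct sums as new.

To our knowledge, no earlier hardness result for this promise keeps the sum of the prices within even a polynomial factor of $2^N$. Padding with powers of two does not help, because it does not reduce the ratio of the sum to $2^N$. Our contributions are hardness at ratio $1+o(1)$, hardness at the extremal largest price, and the almost linear size of the reduction.

For distinct subset sums, the algorithm of [1] takes randomized time $O^*(2^{0.3399N})$, and that of [21] takes deterministic time $O^*(2^{0.432838N})$. Testing for equal subset sums is NP-complete without a size restriction [25]. Jin and Wu [13] show that small instances with few equal sums are close to the powers of two, and Proposition 7 begins with an estimate of their kind. Sets with distinct sums modulo $2^N+t$, for small $t$, are studied in [6].

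Bohman [5] proved $c_1\le0.22002$. Erdős conjectured $c_1>0$, and a disproof was reported in 2026; see the account in [17]. As we understand that construction, it also passes from a cube packing to a set of integers by a perturbation and a binary expansion. We claim no novelty for that passage, and our proofs do not use the disproof. Approximation by lattices with cyclic quotient goes back to Paz and Schnorr [18].

Section 3.3 combines known devices: local views [22], signed combinations of views [7, 11], routing and low-degree extension [2, 4, 19], and a transitivity argument for gluing polynomials [3, 20]. We prove the versions we need.

## 2 CONSTRUCTION: FROM A FORMULA TO A MENU

### 2.1 Description

We first describe the geometry. Suppose that $Bx=b$ is hard to solve over $\{0,1\}^\nu$, and that $B$ has no nonzero kernel vector with entries in $\{-1,0,1\}$. Take the standard tiling of space by cubes and perturb its basis by a tiny multiple of $B^TB$. Since $d^TB^TBd>0$ for every nonzero $d\in\{-1,0,1\}^\nu$, neighbouring cubes move apart. We obtain a packing that wastes almost no volume. Before the perturbation, $2^\nu$ cubes met at each corner. After it, finding the cube that covers a chosen point near the corner amounts to solving $Bx=b$.

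A *template* is a 3CNF formula $\varphi(\xi,z)$ whose variables are split into parameters $\xi$ and witness variables $z$. There may be no parameters. Every variable occurs in some clause, and every clause has three literals, with repetition allowed. The template is *unambiguous* if each value of $\xi$ has at most one satisfying $z$.

The equations come from the following statement, proved in Section 3.3.

**Proposition 2.** *From a 3CNF formula with $n\ge2$ clauses one can compute, in polynomial time, a system $B_0x=b_0$ with $n2^{O(\sqrt{\log n})}$ equations and unknowns. Its coefficients lie in $\{-1,0,1\}$ and its right sides in $\{0,1\}$. One unknown is marked for each variable of the formula, and the following hold.*

*(a) The marked parts of the $0/1$ solutions are exactly the satisfying assignments.*

*(b) If $d\ne0$ has entries in $\{-1,0,1\}$ and $B_0d=0$, then its marked part is the difference of two different satisfying assignments.*

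The construction is as follows. The numbers $Q=\beta^\ell$, $G$, $K$ and $r$ are set in Section 2.2.

- **Input.** A template with $n\ge2$ clauses, a tolerance $\varepsilon=2^{-\theta}$ with integer $\theta\ge1$, a size $N'$, and a $k$-distinct *seed* menu $(S_1,\dots,S_\sigma)$, possibly empty.

- **Equations.** Take the system of Proposition 2. Append equations that set the marked unknowns of the parameters equal to $\xi$. Call the result $Bx=b$, with $\mu$ equations and $\nu$ unknowns. Only $b$ depends on $\xi$.

- **Lattice.** Put
$$W=(Q-1-G)I+KB^TB+\Gamma. \tag{1}$$
Here $\Gamma$ is a nonnegative integer matrix with row sums at most $G$. It is chosen so that the first $\nu-1$ columns $w_1,\dots,w_{\nu-1}$ of $W$ are linearly independent modulo every prime. Put $m=|\det W|$ and $\operatorname{val}(v)=\det(w_1,\dots,w_{\nu-1},v)$.

- **Prices.** Output three groups of prices.
  - *Core:* for $1\le i\le\nu$ and $0\le l<\ell$, the representative of $\beta^l\operatorname{val}(e_i)$ modulo $m$ in $\{1,\dots,m\}$. There are $N_0=\nu\ell$ of these.
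  - *Padding:* $m\beta^l$ for $0\le l<r$.
  - *Scaled seed:* $m\beta^rS_j$ for $1\le j\le\sigma$.

- **Total.** Given $\xi$, test by linear programming whether $Bx=b$ has a solution in $[0,1]^\nu$. If it has none, output $y^*=1+k\sum_ip_i$. Otherwise put $v^*=-KB^Tb$. Let $y_0\in\{0,\dots,m-1\}$ be the residue of $\operatorname{val}(v^*)$, and output $y^*=y_0+kN_0m$.

### 2.2 Parameters

Let $L=\max(\mu,\nu,2)$. Let $Q=\beta^\ell$ be the least power of $\beta$ that is at least $(C_0L/\varepsilon)^{C_0}$, where $C_0$ is a large absolute constant. Set

$$G=\lfloor\sqrt Q\rfloor,\qquad K=3GL,\qquad \kappa=4GL^3,\qquad r=N'-N_0 .$$

For large $C_0$ we have

$$\kappa\le\frac{\varepsilon Q}{8L}\le\frac{Q-1}{4}. \tag{2}$$

Since $\ell=O(\log L+\theta)$, there is a constant $C=C(k)$ such that

$$N'\ge n\,2^{C\sqrt{\log n}}\,\theta \tag{3}$$

implies $\beta^r\ge4kN_0/\varepsilon$. We always assume (3).

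### 2.3 Polynomial Time Implementation

Only the choice of $\Gamma$ needs an argument. Its entries must be small, because each digit of $Q$ costs $\nu$ products.

We use Iwaniec's bound on Jacobsthal's function [12] in a weakened form. There is an absolute constant $C_1$ such that, given $\omega$ primes, any $C_1(\omega+1)^3$ consecutive integers include one divisible by none of them. By the Chinese remainder theorem, the same holds for avoiding one prescribed residue class modulo each prime.

**Lemma 3.** *There is an absolute constant $C_2$ with the following property. Let $W_0\in\mathbb Z^{\nu\times\nu}$ have entries at most $X$ in absolute value, where $X\ge\nu\ge2$ and $C_2\nu^4\log^3X\le X$. In polynomial time one can find an integer matrix $\Gamma$ with entries in $[0,C_2\nu^4\log^3X]$ such that the first $\nu-1$ columns of $W_0+\Gamma$ are independent modulo every prime.*

*Proof.* We adjust the columns in order. Suppose that $w_1,\dots,w_{i-1}$ are independent modulo every prime, where $i<\nu$. Let $V$ be their rational span, and let $V_\lambda$ be their span modulo a prime $\lambda$. Put $J=\{j:e_j\notin V\}$ and $V^j=V+\mathbb Qe_j$. If $j\notin J$, all maximal minors of $(w_1,\dots,w_{i-1},e_j)$ vanish, so $e_j\in V_\lambda$ for every $\lambda$.

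Let $w$ be the current $i$th column. We make two passes through $j\in J$. Each step replaces $w$ by $w+\alpha e_j$ for an integer $\alpha\ge0$. For a subspace $Y$ over a field, the implication

$$w+\alpha e_j\in Y\ \Longrightarrow\ w\in Y\text{ and }e_j\in Y \tag{4}$$

fails for at most one value of $\alpha$ in that field.

In the first pass, choose $\alpha\le\nu$ so that (4) holds for every $Y=V^{j'}$ with $j'\in J$. If the resulting $w$ lay in some $V^{j'}$, tracing (4) backwards would put every unit vector in $V^{j'}$. This is impossible, since $\dim V^{j'}=i<\nu$.

In the second pass, require (4) for all $V^{j'}$ and all $V_\lambda$. Then $w$ stays outside every $V^{j'}$. So at step $j$ the matrix $(w_1,\dots,w_{i-1},e_j,w)$ has a nonzero maximal minor. As long as all entries are at most $2X$, this minor is at most $X^{3\nu}$ in absolute value.

A prime that does not divide the minor excludes no $\alpha$. Each of the at most $3\nu\log X$ primes that divide it excludes at most one residue class. Take $\nu+1$ consecutive intervals of length $O((\nu\log X)^3)$, starting at $0$. By Iwaniec's bound, each contains a value allowed by all primes. The rational conditions exclude at most $\nu$ values, so some $\alpha=O(\nu^4\log^3X)$ works. Each entry changes at most twice, so the stated bound on $\Gamma$ holds and all entries stay at most $2X$.

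If the final $w$ lay in some $V_\lambda$, then (4) would put every unit vector in $V_\lambda$, which is again impossible. Thus $w_1,\dots,w_{i-1},w$ are independent modulo every prime.

Candidates for $\alpha$ can be tested without factoring. Let $g(w)$ be the gcd of the maximal minors of $(w_1,\dots,w_{i-1},w)$. The Smith normal form gives it in polynomial time [14]. We have $w\in V_\lambda$ exactly when $\lambda\mid g(w)$. So (4) holds for all primes exactly when every prime factor of $g_1=g(w+\alpha e_j)$ divides $g_2=\gcd(g(w),g(e_j))$. This is the test $g_1\mid g_2^{\lceil\log g_1\rceil}$. ∎

We apply the lemma to $W_0=(Q-1-G)I+KB^TB$ with $X=2Q$. For large $C_0$ its hypotheses hold, and the row sums of $\Gamma$ are at most $C_2L^5\log^3(2Q)\le G$.

## 3 MAIN RESULT

### 3.1 Guarantee

**Theorem 4.** *Fix $k\ge1$ and assume (3). The construction is deterministic and runs in time polynomial in $N'$ and the length of its input. It produces a menu $p$ with $N=N'+\sigma$ products, independent of $\xi$, such that:*

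*(a) $p$ is $k$-distinct if and only if $\varphi$ is unambiguous.*

*(b) The positive integer $y^*$ is the total of a basket if and only if $\varphi(\xi,\cdot)$ is satisfiable.*

*(c) If $\sigma=0$, then $p$ is $\varepsilon$-tight. If $\sigma\ge1$, then $\max_ip_i\le(1+\varepsilon)\beta^{N'}\max_jS_j$.*

The next two theorems hold even when $M=N+1$ and the algorithm is given $p$.

**Theorem 5.** *Fix $k\ge1$ and $\gamma\in(0,1)$.*

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves the recovery problem on $2^{-N^{1-\gamma}}$-tight menus.*

*(b) Under rSH, no randomized polynomial-time algorithm solves it on $2^{-N/(\log N)^{1+\gamma}}$-tight menus.*

*(c) Under rSH, no randomized algorithm solves it in time $2^{O(N^{1-\gamma})}$ on $(1/N)$-tight menus.*

**Theorem 6.** *Fix $k\ge1$.*

*(a) Let $c>c_k$, and consider menus with $\max_ip_i\le c\beta^N$. Recovery on these menus has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$. Under rSH, it has no randomized $2^{O(N^{1-\gamma})}$-time algorithm for any $\gamma>0$.*

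*(b) Let $\varepsilon_0>0$ be fixed. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, recovery on menus with $\max_ip_i\le(1+\varepsilon_0)f_k(N)$ has no polynomial-size circuits.*

For $k=1$, Bohman's bound makes part (a) apply to every $c>0.22002$. The reported disproof of Erdős's conjecture would make it apply to every $c>0$.

### 3.2 Need for conditions

Some slack in the sum of the prices is necessary. For $k=1$, write $\sum_ip_i=2^N-1+h$. Exactly $h$ integers in $[0,\sum_ip_i]$ are not totals, and we call them *missing*. Hard menus need exponentially many missing integers.

**Proposition 7.** *For $k=1$, the recovery problem can be solved in deterministic polynomial time when $h\le2^{N/2}/(5N)$, even if $N$ and $p$ are unknown.*

*Proof.* Sort the prices. A total below $p_j$ uses only the first $j-1$ products, so $p_j\le2^{j-1}+h$. Also $p_1+\dots+p_j\ge2^j-1$, which gives $p_j\ge2^{j-1}-(j-1)h$. If $h=0$, the prices are the powers of two and recovery is immediate. Assume $h\ge1$ and put $R=N^2h$. The total of any basket $a$ is within $R$ of $\operatorname{bin}(a)=\sum_ja_j2^{j-1}$.

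Let $i$ be least with $2^{i-1}>3R$. Then $2^{i+1}h\le24N^2h^2<2^N$, so $2^{N-i-1}>h$. Let $T$ be the set of totals of the first $i$ products. Put $P=p_{i+1}$, and let $I$ be the set of integers in $[2^{i-1},2^{i-1}+P)$. Then $I\subset(2R,2^{i+1}-2R)$.

We claim that $I\subseteq T\cup(T+P)$. Suppose that $x\in I$ is outside this union, and let $u$ be any basket of the products $i+2,\dots,N$. If a basket $a$ had total $x+u\cdot p$, then $0<\operatorname{bin}(a)-\operatorname{bin}(u)<2^{i+1}$. So $a$ would agree with $u$ on those products, and $x$ would lie in the union. Hence $x+u\cdot p$ is missing for all $2^{N-i-1}>h$ choices of $u$, a contradiction.

For every $\tau\in T$, exactly one of $\tau$ and $\tau+P$ lies in $I$. These $2^i$ integers are different and cover $I$. Thus $P=2^i$, and $T$ is a complete residue system modulo $2^i$. It follows that $\prod_{j\le i}(1+\zeta^{p_j})=0$ whenever $\zeta$ is a primitive $2^l$th root of unity with $1\le l\le i$. So the 2-adic valuations of $p_1,\dots,p_i$ are $0,\dots,i-1$ in some order.

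We can now decode an integer $y$ against any prefix of the menu. The purchases beyond product $i$ are the binary digits of one of the three integers within $1$ of $\lfloor y/2^i\rfloor$. For each candidate, subtract their prices and determine the remaining purchases in increasing order of valuation. Try every $i$ up to the length of the prefix, and verify each answer.

Finally, process the observed positive totals in increasing order, as in [8]. By Condition 1, a total is a new price exactly when it cannot be decoded against the prices already found. ∎

### 3.3 Proof of Proposition 2

We first construct equations whose kernel vectors look locally like differences of solutions. We then encode the formula so that these local solutions glue together.

**Local views.**

**Lemma 8.** *Let $\psi$ be a 3CNF formula whose variables are covered by sets called patches, with every clause inside a patch. One can efficiently write a system of size $O(\sum_P|P|^4)$, summed over the patches, with coefficients in $\{-1,0,1\}$ and right sides in $\{0,1\}$. It includes an unknown $x_w$ for each variable $w$ and has the following properties.*

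*(a) The vectors $(x_w)$ obtained from $0/1$ solutions are exactly the satisfying assignments of $\psi$.*

*(b) Let $d\ne0$ be a $\{-1,0,1\}$ solution of the homogeneous system. Call $w$ active if $d_w\ne0$, and call a patch active if it contains an active variable. Then some patch is active. Each active patch $P$ has two assignments $\alpha_P,\alpha'_P$ that satisfy all clauses inside $P$ and obey $\alpha_P(w)-\alpha'_P(w)=d_w$ for $w\in P$. If $P$ and $P'$ share an active variable, then $\alpha_P=\alpha_{P'}$ and $\alpha'_P=\alpha'_{P'}$ on $P\cap P'$.*

*Proof.* A *face* is a nonempty set of at most four variables inside one patch. For each face $T$, introduce an unknown $x_{T,\tau}$ for every $\tau\in\{0,1\}^T$. Introduce also an unknown $x_{T,\{\tau,\tau'\}}$ for every pair $\tau\ne\tau'$. Impose

$$\sum_\tau x_{T,\tau}=1,\qquad x_{T,\tau}+x_{T,\tau'}=x_{T,\{\tau,\tau'\}},\qquad \sum_{\tau:\ \tau|_{T'}=\tau_0}x_{T,\tau}=x_{T',\tau_0}.$$

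The last equation is imposed for all nonempty $T'\subsetneq T$ and all $\tau_0\in\{0,1\}^{T'}$. Impose $x_{T,\tau}=0$ whenever $\tau$ falsifies a clause inside $T$. Put $x_w=x_{\{w\},1}$.

A $0/1$ solution selects one assignment on each face, and these assignments are consistent. Every clause lies on a face. Conversely, every satisfying assignment gives such a solution. This proves (a).

For (b), consider the vector $d_T=(d_{T,\tau})_\tau$. The pair equations forbid two entries equal to $1$, and also two entries equal to $-1$. The entries sum to zero. So either $d_T=0$, or $d_T$ has a single $1$ at some $\alpha_T$ and a single $-1$ at some $\alpha'_T$. Neither assignment falsifies a clause inside $T$.

The marginal equations give two facts. First, $d_T\ne0$ exactly when $T$ contains an active variable. Second, if $T'\subset T$ contains an active variable, then $\alpha_{T'}$ and $\alpha'_{T'}$ are the restrictions of $\alpha_T$ and $\alpha'_T$. Since $d\ne0$, some $d_T$ is nonzero, so some variable is active.

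In an active patch $P$, choose an active variable $v$ and define $\alpha_P(w)=\alpha_{\{v,w\}}(w)$. Define $\alpha'_P$ in the same way. The face $\{v,v',w\}$ shows that another active variable $v'\in P$ gives the same values. The face consisting of $v$ and the variables of a clause shows that both assignments satisfy that clause. The marginal from $\{v,w\}$ to $\{w\}$ gives the formula for $d_w$. If two patches share an active variable, use it as $v$ in both. ∎

**Placing the formula on a grid.** Let $\varphi$ have $n$ clauses. Put $D=\max(2,\lceil\sqrt{\log n}\rceil)$. Let $s$ be the least multiple of 3 with $s^D\ge3n$, and choose a prime $q\in[12s,24s]$. Then $q=2^{O(D)}$ and $q^D\le3n\cdot96^D$. Write $\mathbb F=\mathbb F_q$ and $H=\{0,\dots,s-1\}\subset\mathbb F$. Let $u[i\to c]$ denote the point $u$ with its $i$th coordinate replaced by $c$.

Place the $3n$ literal occurrences at different points of $H^D$, with the three occurrences of each clause on one line in direction 1. Let $\pi$ cyclically permute the occurrences of each variable and fix the unused points. We can write

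$$\pi=\pi_1\circ\dots\circ\pi_{2D-1},$$

where each $\pi_j$ is a permutation that changes only one coordinate, the same coordinate for all points.

This is the usual routing argument. For each point $t$, join its last $D-1$ coordinates to the last $D-1$ coordinates of $\pi(t)$. The resulting bipartite multigraph is $s$-regular, so its edges have a proper colouring by $H$. First replace the first coordinate of each point by its colour. Then route each colour class recursively. Finally, correct the first coordinate.

Consider arrays $Z_0,\dots,Z_{2D-1}:H^D\to\mathbb F$ and the following $2D+2$ families of constraints, each with one constraint per point $t$.

- $Z_0(t)(Z_0(t)-1)=0$ if $t$ is used, and $Z_0(t)=0$ otherwise.
- If $t$ is used, the cubic equation saying that its clause is satisfied. Otherwise, $0=0$.
- $Z_j(t)=Z_{j-1}(\pi_j(t))$, one family for each $1\le j\le2D-1$.
- $Z_{2D-1}(t)=Z_0(t)$.

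The last two items force $Z_0=Z_0\circ\pi$ and determine the other arrays. So solutions correspond bijectively to satisfying assignments of $\varphi$.

Each family $\lambda$ has a direction $i_\lambda$. Its constraint at $t$ says that a polynomial $g_{\lambda,t}$ of degree at most 3 vanishes on the values $Z_j(t[i_\lambda\to c])$, where $c\in H$ and $0\le j<2D$.

**Low-degree tables.** For the rest of this section, the degree of a function on a product of copies of $\mathbb F$ means its largest degree in a single variable. Let $\chi_c$, for $c\in H$, be the Lagrange basis on $H$. Put $\chi_t(u)=\prod_i\chi_{t_i}(u_i)$.

We use $O(D^2)$ tables $\mathbb F^D\to\mathbb F$, namely the $Z_j$ and further tables $R_{\lambda,i}$ for $0\le i\le D$. Call a collection of tables *valid* if each $Z_j$ has degree less than $s$, each $R_{\lambda,i}$ has degree less than $4s$, and for all $u\in\mathbb F^D$,

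$$\begin{aligned}
R_{\lambda,0}(u)&=\sum_{t\in H^D}\chi_t(u)\,g_{\lambda,t}\Big(\big(Z_j(u[i_\lambda\to c])\big)_{j,c}\Big),\\
R_{\lambda,i}(u)&=\sum_{c\in H}\chi_c(u_i)\,R_{\lambda,i-1}(u[i\to c])\qquad(1\le i\le D),\\
R_{\lambda,D}(u)&=0 .
\end{aligned}\tag{5}$$

The second line makes $R_{\lambda,D}$ the interpolant of the values of $R_{\lambda,0}$ on $H^D$. So the third line says exactly that all constraints of family $\lambda$ hold. The right sides of (5) have degree less than $4s$, and the grid arrays determine all the tables. Hence valid collections correspond bijectively to satisfying assignments of $\varphi$.

Each identity at $u$ reads only one axis-parallel line through $u$. The degree bounds can also be checked on such lines. Validity can therefore be checked on axis-parallel planes, which we simply call planes.

Store each table entry in binary. For each plane, build a Boolean circuit that checks four things:

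- the bit strings on the plane encode elements of $\{0,\dots,q-1\}$;
- the tables obey their degree bounds on the plane;
- each identity in (5) whose line lies in the plane holds;
- $Z_0(t)\in\{0,1\}$ at the points $t\in H^D$ of the plane.

After its coefficients are computed, each identity has degree at most 3 in $O(Ds)$ entries. So the circuit has size $(qD)^{O(1)}$.

Give each gate its own variable. Let $\psi$ consist of the clauses that define the gates and require every circuit to accept. The patch of a plane consists of its table bits and its gate variables. There are at most $D^2q^{D-2}$ planes, so Lemma 8 gives a system of size $n2^{O(\sqrt{\log n})}$.

For each variable of $\varphi$, choose one occurrence $t$ and mark the unknown of the lowest bit of $Z_0(t)$. Lemma 8(a) now gives Proposition 2(a).

**Gluing.** A *flat* is a subset of $\mathbb F^D$ obtained by fixing some coordinates. Let $U\ne0$ have degree less than $\rho$, where $q\ge3\rho$. Put $\Omega=\{u:U(u)\ne0\}$, and call a flat *live* if it meets $\Omega$. We use two facts.

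- *Uniqueness.* On a live flat, two polynomials of degree less than $\rho$ that agree at all points of $\Omega$ are equal. Indeed, their difference times $U$ vanishes on the whole flat and has degree less than $q$.
- *Slicing.* If a live flat is sliced along one of its free coordinates, fewer than $\rho$ slices fail to be live. To see this, restrict $U$ to a line in that direction through a point of $\Omega$.

**Lemma 9.** *Let $D\ge2$, $\rho_0\le\rho$ and $a:\Omega\to\mathbb F$. Suppose that on each live plane, $a$ agrees with a polynomial of degree less than $\rho_0$. Then $a$ agrees on $\Omega$ with a single polynomial of degree less than $\rho_0$.*

*Proof.* We use induction on $D$. The case $D=2$ is the hypothesis. For $D\ge3$, induction gives a polynomial $F_X$ on each live hyperplane $X$.

Let $X=\{u_1=c\}$ and $X'=\{u_2=c'\}$ be live. By slicing, at least $q-2\rho\ge\rho_0$ hyperplanes $X''=\{u_3=c''\}$ meet both $X$ and $X'$ in live flats. For each of them, uniqueness gives $F_X=F_{X''}=F_{X'}$ on $X\cap X'\cap X''$. So $F_X$ and $F_{X'}$ agree on $\rho_0$ parallel slices of $X\cap X'$. They therefore agree on all of $X\cap X'$, whether or not it is live.

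Choose $\rho_0$ live hyperplanes of the form $\{u_1=c\}$, and interpolate their polynomials to obtain $F$. On every live $X'=\{u_2=c'\}$, the polynomials $F$ and $F_{X'}$ agree on $\rho_0$ parallel slices, so they are equal. Every point of $\Omega$ lies in such an $X'$. ∎

**Kernel vectors.** Let $d$ be as in Proposition 2(b), and apply Lemma 8(b). Call a point *active* if some table bit stored there is active. An active patch has two different assignments that satisfy its gate clauses. They must differ in a table bit. So the active planes are exactly those containing an active point, and at least one point is active.

Each active plane carries two local collections of tables, and both pass its checks. All planes through an active point $u$ share an active variable. They therefore give the same two values $a_f(u)$ and $a'_f(u)$ for each table $f$. Define

$$U_f(u)=\begin{cases}a_f(u)-a'_f(u)&\text{if }u\text{ is active},\\0&\text{otherwise.}\end{cases}$$

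On an active plane, $U_f$ is the difference of the two local tables. On any other plane it is zero. Hence $U_f$ has degree less than $4s$. Some $U_f$ is nonzero. Take it as $U$, with $\rho=4s$.

All points of $\Omega$ are active. Lemma 9 gives polynomials $F_f$ and $F'_f$ that agree with $a_f$ and $a'_f$ on $\Omega$ and obey the degree bound for table $f$. By uniqueness, they equal the local tables on the whole of every live plane.

Substitute $(F_f)$ into one identity of (5). The difference of the two sides is a polynomial of degree less than $4s$. It vanishes at each $u\in\Omega$, because the line it reads lies in a live plane through $u$. By uniqueness it vanishes everywhere. So $(F_f)$ is valid, and the same argument shows that $(F'_f)$ is valid.

Uniqueness also gives $F_f-F'_f=U_f$ for every $f$. The two valid collections are therefore different, and they encode two different satisfying assignments of $\varphi$.

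Finally, consider a marked unknown at a point $t$. If $t$ is inactive, its coordinate in $d$ is zero. If $t$ is active, the fourth check shows that this coordinate is $a_{Z_0}(t)-a'_{Z_0}(t)$. In both cases it is congruent modulo $q$ to $F_{Z_0}(t)-F'_{Z_0}(t)$. Both quantities lie in $\{-1,0,1\}$, so they are equal. This proves Proposition 2(b). ∎

### 3.4 Proof of Theorem 4

Norms are $\ell_\infty$ norms unless indicated. Write $W=(Q-1)I+E$. The absolute row sums of $B^TB$ are at most $L^2$, so

$$\|E\|\le2G+KL^2\le\kappa,\qquad \|v^*\|\le KL\le\kappa .$$

Let $\mathcal C=\{0,\dots,Q-1\}^\nu$.

**The determinant.** Every eigenvalue of $W$ is within $\kappa$ of $Q-1$. By (2),

$$0<m\le(Q+\kappa)^\nu\le e^{\varepsilon/8}Q^\nu\le(1+\varepsilon/4)\beta^{N_0}. \tag{6}$$

**The quotient.** For $v\in\mathbb Z^\nu$,

$$\operatorname{val}(v)\equiv0\pmod m\iff v\in W\mathbb Z^\nu. \tag{7}$$

Indeed, $\operatorname{val}$ is linear, vanishes on the first $\nu-1$ columns, and equals $\det W$ on the last column $w_\nu$. This gives the implication from right to left. Conversely, suppose that $\operatorname{val}(v)=j\det W$. Then $v-jw_\nu$ is a rational combination of $w_1,\dots,w_{\nu-1}$. A prime dividing the least common denominator of the coefficients would give a dependency modulo that prime. So the coefficients are integers.

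Read the core part of a basket as the base-$\beta$ digits of a vector $v\in\mathcal C$. This is a bijection between core baskets and $\mathcal C$. The total of the whole basket is congruent to $\operatorname{val}(v)$ modulo $m$.

**Distinct totals.** Suppose that $\varphi$ is unambiguous. Then $B$ has no nonzero kernel vector in $\{-1,0,1\}^\nu$. By Proposition 2(b) and the appended equations, such a vector would give two satisfying assignments with the same parameters.

We claim that $\|Wd\|>Q-1$ for every nonzero $d\in\mathbb Z^\nu$. If $\|d\|\ge2$, then

$$\|Wd\|\ge(Q-1-\kappa)\|d\|>Q-1 .$$

If $\|d\|=1$, let $j\le L$ be the size of its support. Since $\|Bd\|_2^2\ge1$ and $|d^T\Gamma d|\le Gj$,

$$d^TWd\ge(Q-1-G)j+K-Gj>(Q-1)j .$$

So some coordinate of $Wd$ exceeds $Q-1$ in absolute value, which proves the claim.

Two points of $\mathcal C$ differ by at most $Q-1$ in each coordinate. By (7), baskets with equal totals therefore have the same core part. Subtract it and divide by $m$. The residue modulo $\beta^r$ determines the padding part. Since the seed is $k$-distinct, the quotient determines the rest. Thus $p$ is $k$-distinct.

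**From a solution to a basket.** For $x\in\mathbb Z^\nu$, put $g=B^T(Bx-b)$ and

$$v=Wx+v^*=(Q-1-G)x+\Gamma x+Kg. \tag{8}$$

If $x$ is a $0/1$ solution of $Bx=b$, then $g=0$ and every coordinate of $\Gamma x$ lies in $[0,G]$. So $v\in\mathcal C$. The corresponding core basket has total $y_0+jm$ for some $0\le j\le kN_0$. Since $\beta^r>kN_0$, the padding prices can supply the remaining $(kN_0-j)m$. This gives a basket with total $y^*$.

Different solutions $x$ give different vectors $v$, because $W$ is nonsingular. So if $\varphi$ is ambiguous, some value of $\xi$ gives two baskets with the same total. This completes (a) and proves one direction of (b).

**From a basket to a solution.** Suppose that $y^*$ is a total. Then the linear program was feasible. Let $x^0\in[0,1]^\nu$ satisfy $Bx^0=b$. By (7), the core part of the basket is a vector $v\in\mathcal C$ of the form (8), for some $x\in\mathbb Z^\nu$.

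From $(Q-1)x=v-Ex-v^*$ and (2), we get $\|x\|\le1+(\|x\|+1)/4$. Hence $\|x\|\le1$. The same identity then gives $x_i\ge-1/2$ for every $i$, so $x\in\{0,1\}^\nu$.

If $x_i=0$, the inequality $v_i\ge0$ gives $Kg_i\ge-G$. If $x_i=1$, the inequality $v_i\le Q-1$ gives $Kg_i\le G$. Since $g_i$ is an integer and $K>G$, we have $g_i\ge0$ in the first case and $g_i\le0$ in the second. Therefore

$$\|Bx-b\|_2^2=\sum_i(x_i-x_i^0)g_i\le0 .$$

So $Bx=b$, and $\varphi(\xi,\cdot)$ is satisfiable by Proposition 2(a). This proves (b). This direction did not use unambiguity.

**The size of the prices.** If $\sigma=0$, then (6) and $\beta^r\ge4kN_0/\varepsilon$ give

$$k\sum_ip_i\le kN_0m+m(\beta^r-1)\le(1+\varepsilon/4)\,m\beta^r\le(1+\varepsilon)\beta^{N'} .$$

If $\sigma\ge1$, the largest price is $m\beta^r\max_jS_j$, and (6) gives (c). The running time follows from Proposition 2 and Lemma 3. ∎

### 3.5 Proofs of Theorems 5 and 6

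We use the isolation lemma of Valiant and Vazirani [24]. Intersect a nonempty subset of $\{0,1\}^v$ with the zero set of a pairwise independent hash function, whose output length is chosen uniformly from $\{1,\dots,v+2\}$. With probability $\Omega(1/v)$, exactly one point remains.

A random Toeplitz matrix over $\mathbb F_2$ with a random shift is such a hash function. Fast multiplication evaluates it with $v(\log v)^{O(1)}$ gates. Giving each gate a variable preserves the number of solutions.

Thus a 3CNF formula with $n_0$ clauses yields a random template without parameters that has $n=n_0(\log n_0)^{O(1)}$ clauses. By repeating clauses, we make $n$ depend only on $n_0$. If the original formula is unsatisfiable, so is the template. Otherwise the template has exactly one solution with probability $\Omega(1/n_0)$.

Apply Theorem 4 with the least $N'$ allowed by (3). Run the supposed recovery algorithm, with its time limit, on the $N+1$ totals

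$$y=(p_1,\dots,p_N,y^*).$$

Use the first $N$ rows of its output to identify the columns. Accept only if the last row is a basket with total $y^*$.

By Theorem 4(b), we never accept an unsatisfiable formula. When isolation succeeds, $y$ is a legitimate instance satisfying Condition 1, and we accept with probability at least $2/3$. So $O(n_0)$ repetitions decide 3SAT with one-sided error. It remains to choose the parameters. We may take $\gamma$ rational and $n$ large.

*Theorem 5(a).* Use no seed and $\theta=n^c$, where $c=\lceil1/\gamma\rceil$. Then $N=n^{c+1+o(1)}$, so $N^{1-\gamma}\le\theta$. The reduction takes polynomial time.

*Theorem 5(b).* Use no seed and $\theta=2^{\lceil n^{1-\gamma/3}\rceil}$. Since $(1-\gamma/3)(1+\gamma)>1$, we have $N/\theta=n^{1+o(1)}\le(\log N)^{1+\gamma}$. Time polynomial in $N$ is $2^{O(n^{1-\gamma/3})}$, which contradicts rSH.

*Theorem 5(c).* Use no seed and $\theta=\lceil2\log n\rceil$. Then $N=n^{1+o(1)}\le2^\theta$. The resulting 3SAT algorithm takes time $2^{n_0^{1-\gamma+o(1)}}$, which contradicts rSH.

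*Theorem 6(a).* Since $c>c_k$, there is a fixed seed with $\max_jS_j<c\beta^\sigma$. Choose a constant $\theta$ with $(1+2^{-\theta})\max_jS_j\le c\beta^\sigma$. Theorem 4(c) gives $\max_ip_i\le c\beta^N$, and $N=n^{1+o(1)}$. Both conclusions follow.

*Theorem 6(b).* Assume $\varepsilon_0\le1$, and choose a constant $\theta$ with $2^{-\theta}\le\varepsilon_0/3$. Put $\bar f(j)=f_k(j)/\beta^j$. Powers of $\beta$ give $\bar f(j)\le1$, and counting totals gives $\bar f(j)\ge1/(2kj)$. With $J=\lceil\log N'\rceil^2$,

$$\prod_{j=1}^{J}\frac{\bar f(jN')}{\bar f((j+1)N')}\le2k(J+1)N' .$$

So for large $n$ some factor, say the $j$th, is at most $1+\varepsilon_0/3$. Use an optimal menu with $\sigma=jN'$ products as the seed. Then $N=(j+1)N'$, and

$$\max_ip_i\le(1+\varepsilon_0/3)\beta^N\bar f(\sigma)\le(1+\varepsilon_0/3)^2f_k(N)\le(1+\varepsilon_0)f_k(N).$$

The seed has polynomial length and depends only on $n_0$, so it can be supplied as advice. Polynomial-size recovery circuits would then put 3SAT in randomized polynomial time with polynomial advice, and hence in $\mathrm{P/poly}$. ∎

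## 4 APPLICATIONS

### 4.1 Fixed Menus

A retailer normally fixes its prices before customers arrive. Theorem 4 covers this case, because its menu does not depend on $\xi$. Recall that UP consists of the NP languages having a verifier with at most one witness per input. Worst-case injective one-way functions exist exactly when $\mathrm P\ne\mathrm{UP}$ [9]. We show that such a function can be taken to be the total of a basket.

**Theorem 10.** *Fix $k\ge1$. Then $\mathrm P\ne\mathrm{UP}$ if and only if there is a sequence of menus $p^{(j)}$, computable in time polynomial in $j$, with the following properties. Each menu is $k$-distinct and $(1/N)$-tight, where $N$ is its number of products. No deterministic polynomial-time algorithm, given $1^j$ and a total of $p^{(j)}$, always finds the basket.*

*Proof.* Take a language in $\mathrm{UP}\setminus\mathrm P$. Its verifier on inputs $\xi$ of length $j$ gives an unambiguous template of size $n=j^{O(1)}$, with the gates included among the witness variables. We may pad so that $n$ exceeds any given constant. Apply Theorem 4 with no seed, $\theta=\lceil2\log n\rceil$ and the least allowed $N'$. A polynomial-time decoder would decide the language: run it on $y^*$ with a time limit and check its answer.

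Conversely, consider any such sequence of menus. The set of tuples $(1^j,y,i,c)$ for which a basket of total $y$ has $a_i=c$ belongs to UP, because that basket is unique. If $\mathrm P=\mathrm{UP}$, we can therefore find every $a_i$ in polynomial time. ∎

### 4.2 Checking the Separation Hypothesis

If $k\sum_ip_i<\beta^N-1$, the pigeonhole principle guarantees two baskets with the same total. Just above this threshold, deciding whether they exist is hard.

**Theorem 11.** *Fix $k\ge1$ and $\gamma\in(0,1)$. Deciding whether a menu is $k$-distinct is coNP-complete under deterministic many-one reductions, even for $2^{-N^{1-\gamma}}$-tight menus.*

*Proof.* Two baskets with the same total certify failure, so the problem is in coNP. Given a formula $\varphi_0(z)$, build a circuit that accepts $(z_0,z)$ when either $z_0=1$ and $\varphi_0(z)$ holds, or all input bits are zero. Its template has no parameters and is unambiguous exactly when $\varphi_0$ is unsatisfiable. Apply Theorem 4(a), with the choice of $\theta$ from Theorem 5(a). ∎

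## 5 CONCLUSION

Under standard complexity assumptions, the hypotheses that make baskets identifiable in [8] do not make them efficiently recoverable. Removing the noise and revealing the prices does not change this. Neither does requiring the sum of the prices, or the largest price, to be almost as small as possible.

Our lower bounds are for the worst case. They make no claim about random baskets or about the short menus studied empirically in [8]. One quantitative gap remains. For $k=1$, recovery is easy with at most $2^{N/2}/(5N)$ missing totals. Under rSH, it is hard with about $2^{N-N/(\log N)^{1+\gamma}}$ missing totals. We do not know its complexity when $2^{cN}$ totals are missing, for a constant $1/2\le c<1$.
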